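# The Agnostic Hidden Game Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden game, an unknown set of $r$ actions dominates the other $N-r$, so the best swap always leads into that set. We drop the promise of dominance and keep the benchmark: in an arbitrary game, the learner must compete with all swap functions that take at most $r$ values. For $r=1$ this is external regret, which can be minimized efficiently with a smooth optimization oracle. For every fixed $r\ge2$ we determine the trade-off between rounds, oracle calls and regret in large games, including the leading constant. For example, take $r=2$ and $T=(\ln N)^\beta$ rounds, with $\beta>1$ not an integer. With $\mathrm{poly}(T)$ oracle calls, the optimal average regret converges to $1/(2\lfloor\beta\rfloor)$. A learner that reads all $N$ payoffs in each round drives it to zero.

## 1 Introduction

In games played in natural language, a player cannot list its actions and reaches them only through an optimizer. Buzaglo, Golowich and Hazan (2025) proposed a model in which such a player can still have low swap regret. In their *hidden game*, every action in an unknown set $R$ of size $r$ beats every action outside $R$, whatever the opponent does. Their algorithm uses a smooth optimization oracle and runs in time independent of the number of actions $N$. If no hidden set exists, it guarantees only external regret.

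Dominance does two things in this model. It makes the benchmark simple, since only swaps into $R$ matter. It also makes $R$ visible, since every best response lies in $R$. This suggests a question: *Is it enough that deviations lead into a small unknown set, or must the oracle also be able to see that set?*

We call the problem without the promise the *agnostic hidden game problem*. Its objective, the *range-$r$ regret*, is the gain from the best swap function with at most $r$ values. In a hidden game of size $r$ it equals swap regret. Our contributions are the following.

- **The benchmark is learnable.** In every game, a learner that reads all $N$ payoffs per round reaches average range-$r$ regret $\varepsilon$ in $\mathrm{poly}(r,1/\varepsilon)\ln N$ rounds.

- **An algorithm for limited oracle budgets.** With $Q$ oracle calls, the base $\ln N$ in the round complexity of known swap-regret algorithms can be lowered to $\ln N/\ln Q$, and the exponent can be multiplied by $1-1/r$.

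- **A matching lower bound.** Both improvements are optimal. In particular, $\mathrm{poly}(\ln N,1/\varepsilon)$ rounds and calls do not suffice for $r=2$. This holds against an oblivious opponent, even if the learner chooses the oracle's perturbations itself.

**Theorem 1.1** (Theorem 4.1, informal). *Fix $r\ge2$ and $d\ge1$, and let $\Lambda=\ln N/\ln Q$. If $Q\ge T^6$ and $\Lambda^{d-1}\ln N\ll T\ll\Lambda^{d}\ln N$, then the optimal range-$r$ regret with $Q$ oracle calls is*
$$
\left(\min\left\{\frac{1-1/r}{d},\ \frac1{d+1}\right\}+o(1)\right)T .
$$

| | games | access | range-$r$ regret |
|---|---|---|---|
| Buzaglo et al. (2025) | hidden | $\mathrm{poly}(T)$ calls | $O(\sqrt{Tr^3\ln r})$ |
| Hait et al. (2025) | all | all payoffs | $O(\sqrt{TN\ln N})$ |
| Dagan et al. (2024); Peng and Rubinstein (2024) | all | external-regret learner | $O(T\ln\ln N/\ln T)$ |
| Proposition 3.1 | all | all payoffs | $O(T^{3/4}(r^3\ln r\ln N)^{1/4})$ |
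| **Theorem 4.1, upper and lower** | all | $Q$ calls | $(1+o(1))(1-\frac1r)\,T\ln\Lambda/\ln T$ |

*Table 1: Guarantees against swap functions with at most $r$ values. The last row is in the regime of Corollary 4.2(b).*

### 1.1 Related Work

**Swap regret in large games.** Blum and Mansour (2007) obtain swap regret $O(\sqrt{TN\ln N})$. Dagan et al. (2024) and Peng and Rubinstein (2024) reach average swap regret $\varepsilon$ in $(\ln N/\varepsilon)^{O(1/\varepsilon)}$ rounds by averaging learners that run at different time scales. Our algorithm uses their layers and their telescoping argument. They also prove lower bounds with tree-structured adversaries. Those bounds are information-theoretic, so by Proposition 3.1 they cannot extend to swap functions with few values.

**Between external and swap regret.** Lu, Sun and Zhang (2025) and Hait et al. (2025) give bounds that improve when the swap function agrees with a constant map, or with the identity, on most actions. A function that sends half of the actions to each of two targets has complexity of order $N$ in their sense. Our warm-up uses the fixed-point method of Blum and Mansour (2007) and Gordon, Greenwald and Marks (2008).

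**Learning with oracles.** Hazan and Koren (2016) show that an unperturbed optimization oracle does not suffice to minimize external regret efficiently. A perturbed oracle does (Kalai and Vempala, 2005; Agarwal, Gonen and Hazan, 2019), and Chen et al. (2024) use one to control external and internal regret together. To our knowledge, no class of swap functions was known to be learnable in $\mathrm{poly}(\ln N,1/\varepsilon)$ rounds but not efficiently learnable with this oracle.

**Tracking a small set of experts.** Each layer of our algorithm competes with sequences that move within a small unknown set. This is the problem of Bousquet and Warmuth (2002). Assos, Brahmbhatt and Hazan (2026) study efficient algorithms for it in online convex optimization.

## 2 Preliminaries and Setting

**Playing repeated games.** The learner has an unknown payoff matrix $A\in[0,1]^{N\times N}$. In round $t\le T$ it chooses $x_t\in\Delta_N$, and the opponent announces a column $j_t$. The learner earns $\ell_t^\top x_t$, where $\ell_t=Ae_{j_t}$. An *adaptive* opponent sees $x_1,\dots,x_t$ before choosing $j_t$. An *oblivious* opponent fixes all its columns in advance.

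**Fact 2.1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Consider $M$ experts and $n$ steps with gains in $[0,b]$. Hedge weights each expert by the exponential of $\sqrt{8\ln M/n}/b$ times its past gain. On every sequence, its regret is at most $b\sqrt{n\ln M/2}$.*

### 2.1 Defining the agnostic hidden game problem

We extend each map $\phi:[N]\to[N]$ linearly to $\Delta_N$.

**Definition 2.2** (Range-$r$ regret).
$$
\mathrm{Reg}_r=\max_{\phi:\,|\phi([N])|\le r}\ \sum_{t=1}^T\ell_t^\top\big(\phi(x_t)-x_t\big)
=\max_{|R|\le r}\ \sum_{i=1}^N\max_{i'\in R}\sum_{t=1}^Tx_t(i)\big(\ell_t(i')-\ell_t(i)\big).
$$

Thus $\mathrm{Reg}_1$ is external regret and $\mathrm{Reg}_N$ is swap regret. In a hidden game of size $r$, the best replacement for each action lies in the hidden set, so $\mathrm{Reg}_r=\mathrm{Reg}_N$.

### 2.2 Oracle models

A *$Q$-call algorithm* learns about $A$ only through at most $Q$ oracle calls in total. A call specifies column weights $y\in\mathbb R^N_{\ge0}$ with at most $Q$ nonzero entries, and a perturbation $\xi\in\mathbb R^N$. The oracle returns
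$$
i=\arg\max_{i'\in[N]}\ (Ay+\xi)_{i'}
$$
and the value $(Ay)_i$. Ties go to the smallest index. All other computation is free, and $x_t$ may have full support.

Random $\xi$ gives the smooth oracle of Buzaglo et al., and $\xi=0$ gives their weighted best response. The call $(e_j,2e_i)$ reads the entry $A_{ij}$. Our lower bound allows arbitrary calls. Our algorithm needs only entry reads and independent Gumbel perturbations.

Let $\mathrm{Val}_r(N,T,Q)$ be the infimum, over randomized $Q$-call algorithms, of the worst-case value of $\mathbb E[\mathrm{Reg}_r]/T$ over matrices and adaptive opponents.

**Problem 2.3** (Agnostic hidden game problem). *Design an algorithm that achieves $\mathbb E[\mathrm{Reg}_r]\le\varepsilon T$ in every game, with $T,Q\le\mathrm{poly}(r,1/\varepsilon,\ln N)$.*

## 3 Range-$r$ Regret Minimization with All Payoffs

We first show that Problem 2.3 has no statistical obstacle. There are at least $r^N$ swap functions to compete with, but a stationary distribution of a mixture of them lies below a vector of total mass $r$. We make no attempt to optimize the rate.

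**Proposition 3.1.** *For $2\le r\le N$, there is a deterministic algorithm that reads each $\ell_t$ in full, takes time $N^{r+O(1)}$ per round, and guarantees*
$$
\mathrm{Reg}_r\le3\,T^{3/4}(r^3\ln r\ln N)^{1/4}.
$$

*Proof.* Assume $T\ge r^3\ln r\ln N$, since otherwise the bound is trivial. Let $b=\lceil\sqrt{Tr\ln r/\ln N}\rceil\le T$. Split time into $n\le2T/b$ blocks of length $b$, padding the last with zero rewards.

A master copy of Hedge keeps weights $w(R)$ on the sets of size $r$ and takes one step per block. Within a block, put $\mu(i)=\sum_{R\ni i}w(R)$. Then $\sum_i\mu(i)=r$.

At the start of the block, create for each $R$ and each $i\in[N]$ a copy of Hedge over $R$, tuned for $b$ steps and gains in $[0,\mu(i)]$. Its distribution in round $t$ is row $i$ of a stochastic matrix $P_t^R$. Play a stationary distribution $x_t$ of $\sum_Rw(R)P_t^R$. Since the rows of $P_t^R$ are supported on $R$, stationarity gives $x_t(i)\le\mu(i)$. We may therefore give copy $(R,i)$ the gains $x_t(i)\ell_t|_R$.

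The master's gain for $R$ is $\sum_tx_t^\top P_t^R\ell_t$, summed over the block. By stationarity, the $w$-average of these gains is the learner's reward. For $\phi$ with values in $R$, apply Fact 2.1 to the master and to all copies $(R,i)$. The regret against $\phi$ is at most
$$
b\sqrt{nr\ln N/2}+nr\sqrt{b\ln r/2}\ \le\ \sqrt{bTr\ln N}+Tr\sqrt{2\ln r/b}.
$$
Each term on the right is at most $\sqrt2\,T^{3/4}(r^3\ln r\ln N)^{1/4}$. ∎

## 4 Range-$r$ Regret Minimization with an Oracle

The oracle finds the best single action for a given set of rounds. To find the best $r$ actions, we must also tell it which rounds each of them should serve. With $Q$ calls we can try all such assignments for about $\log_rQ$ blocks of time at once. Algorithm 1 does this at several time scales.

Given $r,d,\eta,Q$, set
$$
n_0=\frac{32r\ln N}{\eta^2},\qquad m=\Big\lfloor\tfrac12\log_rQ\Big\rfloor,\qquad C=\Big\lceil\frac{n_0}m\Big\rceil,\qquad b_k=C^{d-k}\quad(1\le k\le d).
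$$
The *$k$-blocks* are the consecutive intervals of $b_k$ rounds. Rounds after $T$ have zero reward. A copy of Hedge that takes a step on a block receives the total rewards of that block as gains.

> **Algorithm 1: Layered learning with colorings**
>
> 1. *Layer 0* always plays action 1.
> 2. *Layer 1* runs Hedge over $[N]$, with one step per $1$-block.
> 3. *Layer $k$, for $2\le k\le d$,* restarts in each *epoch* of $m$ consecutive $(k-1)$-blocks.
>    - For each coloring $\chi\in[r]^m$ of these blocks and each color $c$ that it uses, keep a copy $\mathcal H_{\chi,c}$ of Hedge over $[N]$. It takes one step on each $k$-block that lies in a $(k-1)$-block of color $c$.
>    - On each $k$-block, each coloring proposes the distribution of its active copy.
>    - A master copy of Hedge over the colorings mixes the proposals.
> 4. *Sampling.* At the start of its block, each Hedge distribution over $[N]$ is replaced by the empirical distribution of $T$ independent samples from it. The masters mix these empirical distributions and use their rewards as gains.
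> 5. *Play* the average of layers $1,\dots,d$ if $r\le d+1$, and of layers $0,\dots,d$ otherwise.

### 4.1 Main Result

Write
$$
V(r,d)=\min\left\{\frac{1-1/r}d,\ \frac1{d+1}\right\},\qquad \Lambda=\frac{\ln N}{\ln Q}.
$$
The first term attains the minimum exactly when $r\le d+1$.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $r\ge2$ and $d\ge1$ be integers, let $\eta\in(0,1)$ and $2\le Q\le N$, and put $K=c_0r^2/\eta^4$.*

1. *If $Q\ge T^6$ and $T\ge K^d\Lambda^{d-1}\ln N$, then $\mathrm{Val}_r(N,T,Q)\le V(r,d)+\eta$. Algorithm 1 achieves this bound.*
2. *If $Q\ge T$, $\Lambda\ge K$ and $T\le K^{-d-1}\Lambda^d\ln N$, then $\mathrm{Val}_r(N,T,Q)\ge V(r,d)-\eta$. This holds even against oblivious opponents.*

The following consequences are derived in Appendix A.

**Corollary 4.2.** *Fix $r\ge2$ and let $N\to\infty$. In (a) and (b), assume $T^6\le Q\le N$.*

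*(a) Let $T=\lceil(\ln N)^\beta\rceil$ and $\ln Q=(\ln N)^{\alpha+o(1)}$, where $0\le\alpha<1<\beta$ and $\frac{\beta-1}{1-\alpha}$ is not an integer. Then $\mathrm{Val}_r\to V\big(r,\lceil\frac{\beta-1}{1-\alpha}\rceil\big)$. For $Q=\mathrm{poly}(T)$, this gives $\mathrm{Val}_2\to1/(2\lfloor\beta\rfloor)$.*

*(b) If $\ln\ln N=o(\ln T)$ and $\ln\ln T=o(\ln\Lambda)$, then*
$$
\mathrm{Val}_r=(1+o(1))\Big(1-\frac1r\Big)\frac{\ln\Lambda}{\ln T}.
$$

*(c) Problem 2.3 has no solution, even for $r=2$.*

In the regimes of both (a) and (b), Proposition 3.1 gives average regret $T^{-\Omega(1)}$. The gap is therefore due to oracle access alone.

*Proof of Theorem 4.1(1).* Take $c_0\ge256$. The hypotheses give $r\le T$, so $\log_rQ\ge6$ and $\frac14\log_rQ\le m\le\ln N$. Hence
$$
2\le C\le\frac{2n_0}m\le\frac{256\,r\ln r}{\eta^2}\,\Lambda\le K\Lambda,\qquad T\ge n_0C^{d-1}.
$$
In particular, there are at least $n_0$ blocks in layer 1, and every epoch has length at most $T$.

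Let $G_k$ be the total reward of layer $k$, and define
$$
F_0=\max_i\sum_{t}\ell_t(i),\qquad F_k=\max_{|R|\le r}\ \sum_{k\text{-blocks }I}\ \max_{i\in R}\sum_{t\in I}\ell_t(i)\quad(1\le k\le d).
$$
Layer $k\ge1$ is constant on each $k$-block, and layer 0 is constant throughout. So a swap function with at most $r$ values, applied to layer $k$, earns at most $F_k$. We claim that
$$
\mathbb E[F_{k-1}-G_k]\le\eta T\qquad(1\le k\le d).\tag{4.1}
$$

*Sampling error.* Fix a $k$-block and condition on the past. Let $\mu^\chi$ be the proposals and $\hat\mu^\chi$ their empirical versions. There are at most $r^mN\le N^2$ variables $(\mu^\chi-\hat\mu^\chi)^\top Ae_j$. Each is a centered average of $T$ independent variables with range of length one. Their expected maximum is thus at most $\sqrt{\ln N/T}\le\eta/2$. This maximum bounds the sampling loss in each round of the block, for every coloring and every move of the opponent. So sampling costs each layer at most $\eta T/2$ in expectation.

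*Learning error.* Let $k\ge2$ and let $R$ attain $F_{k-1}$. An epoch has $n=mC\ge n_0$ steps. Let $\chi$ color each of its $(k-1)$-blocks by the best action of $R$ on that block, and let $n_c$ be the number of steps of color $c$. Apply Fact 2.1 to the master and to the copies $\mathcal H_{\chi,c}$. Apart from sampling, the layer falls short of the benchmark on this epoch by at most
$$
b_k\sqrt{nm\ln r/2}+b_k\sum_c\sqrt{n_c\ln N/2}\ \le\ b_k\sqrt{2nr\ln N}\ \le\ \frac\eta4\,nb_k .
$$
Here we used $m\ln r\le\ln N$ and Cauchy–Schwarz. The epochs have total length at most $2T$, so these errors sum to at most $\eta T/2$. For $k=1$, Fact 2.1 gives error at most $2T\sqrt{\ln N/(2n_0)}\le\eta T/2$. This proves (4.1).

*Telescoping.* If we average layers $1,\dots,d$, then
$$
\mathbb E[\mathrm{Reg}_r]\le\frac1d\sum_{k=1}^d\mathbb E[F_k-G_k]\le\frac{\mathbb E[F_d-F_0]}d+\eta T .
$$
Rewards are nonnegative, so $F_d\le rF_0$. Therefore $F_d-F_0\le(1-1/r)F_d\le(1-1/r)T$. If we also include layer 0, then $G_0\ge0$ gives the bound $\mathbb E[F_d]/(d+1)+\eta T\le T/(d+1)+\eta T$. The oracle calls are counted in Section 4.2. ∎

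### 4.2 Efficient Implementation

Every Hedge distribution over $[N]$ in Algorithm 1 has the form $\mu(i)\propto\exp((Ay)_i)$, where $y\ge0$ is supported on columns already played. If $\xi$ has independent standard Gumbel coordinates, the call $(y,\xi)$ returns an exact sample from $\mu$.

In each round, a layer draws at most $r^mT$ samples and reads at most $r^mT$ entries. Since $r^m\le\sqrt Q$ and $2d\le2^d\le T$, the total number of calls is at most $2dT^2\sqrt Q\le T^3\sqrt Q\le Q$. The remaining work is polynomial in $Q$.

## 5 Hiding a Set from the Oracle

We now prove Theorem 4.1(2). The game has $r$ hidden actions and many *decoys*. The shorter a block of time, the more the best hidden action earns on it per round. For any fixed call, however, some decoy is very likely to earn at least as much as every hidden action, so the oracle returns only decoys. A decoy keeps earning only while it guesses random labels correctly. The learner must therefore keep changing decoys, and this lets the swap function choose a hidden action separately for each short block.

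Since $\mathrm{Reg}_r$ is nondecreasing in $r$, we may assume $r\le d+1$. Then
$$
\delta:=V(r,d)=\frac{1-1/r}{d}\le\frac1r .
$$
We may also assume $\eta<\delta$, since the zero matrix gives $\mathrm{Val}_r\ge0$. Set
$$
\gamma=\frac\eta4,\qquad B=\Big\lceil\frac2\gamma\Big\rceil,\qquad W=\frac{10rQ}\gamma,\qquad\tau=\frac{2\gamma^2}{\ln W},
$$
$$
L=\frac{\ln N}{2\ln(4B)},\qquad D_0=\Big\lfloor\frac L2\Big\rfloor,\qquad D=\Big\lfloor\frac{\tau L}{2d}\Big\rfloor .
$$
The next fact is checked in Appendix A.

**Fact 5.1.** *If $c_0$ is large enough, then $D_0\ge D\ge2$, $\ D_0D^d\ge T$ and $N\ge W^8$.*

### 5.1 The game

Take an ordered tree of depth $d+1$. Its root has $D_0$ children, and every other internal node has $D$ children. Number the leaves from left to right, so that round $t$ is leaf $t$. Only the first $T$ leaves are played. We identify a node $w$ with its interval of leaves and write $|w|$ for its depth. Put
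$$
a_k=\frac1r+k\delta\qquad(0\le k\le d),
$$
so that $a_d=1$. We define payoffs in $[0,1+\gamma]$ and rescale at the end.

**Hidden actions.** Color the nodes by a broadcast process, in the sense of Evans et al. (2000). The root gets a uniform color in $[r]$. A node at depth $k\in\{1,\dots,d\}$ copies its parent's color with probability $(k-1)/k$, and otherwise draws a fresh uniform color. Leaves always copy. Write $\sigma_w$ for the color of $w$. Hidden action $c\in[r]$ earns $\mathbf 1[\sigma_t=c]$ in round $t$.

Suppose $|w|=k\le d$ and $t\in w$. No fresh color is drawn on the path from $w$ down to $t$ with probability $\prod_{s=k+1}^d\frac{s-1}s=k/d$. Hence
$$
\Pr[\sigma_t=c\mid\sigma_w]=\frac kd\mathbf 1[c=\sigma_w]+\Big(1-\frac kd\Big)\frac1r\ \le\ a_k,\tag{5.1}
$$
with equality when $c=\sigma_w$. Moreover, given which nodes copy, the colors of any two nodes are either identical or independent and uniform. Thus
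$$
\Pr[\sigma_t=\sigma_w]\ge1/r\qquad\text{for every node }w\text{ and leaf }t.\tag{5.2}
$$

**Decoys.** Give each node an independent uniform *label* $z_w\in[B]$. A *cut* is a partition of the leaves into non-root nodes, called its *blocks*. A *type* $\theta$ is a cut with at most $L$ blocks, together with a guess in $[B]$ for each block.

A type is *alive* on one of its blocks if its guesses equal the labels on that block and on all its earlier blocks. This is the elimination device of mistake lower bounds (Littlestone, 1988). If $t$ lies in the block $w$ of $\theta$, the type earns
$$
u_t(\theta)=\begin{cases}a_{|w|-1}+\gamma&\text{if }\theta\text{ is alive on }w,\\0&\text{otherwise.}\end{cases}
$$

Let $\Theta$ be the set of types. A cut with at most $L$ blocks is the leaf set of a subtree with fewer than $2L$ nodes. Recording in preorder which of these nodes are internal gives a prefix-free code, so there are at most $4^L$ such cuts. Therefore
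$$
|\Theta|\le(4B)^L=\sqrt N.\tag{5.3}
$$

**The matrix.** Choose the following uniformly, independently of each other and of the colors and labels:

- independent types $\theta_1,\dots,\theta_N\in\Theta$;
- distinct rows $p_1,\dots,p_r$;
- distinct columns $j_1,\dots,j_T$.

Set $A_{p_c,j_t}=\mathbf 1[\sigma_t=c]$, and $A_{i,j_t}=u_t(\theta_i)$ for every other row $i$. All other columns are zero. The opponent plays $j_1,\dots,j_T$.

Fix a $Q$-call algorithm. Its *null run* uses the same coins and the same announced columns, but the oracle answers as if there were no hidden actions and no future columns. That is, before round $t$ it uses the entry $u_s(\theta_i)$ at $(i,j_s)$ for every $i$ and every $s<t$, and zero elsewhere. The null run is independent of the colors and of $p_1,\dots,p_r$.

### 5.2 The oracle does not reveal the hidden actions

**Lemma 5.2** (Decoys cover each call). *Fix the labels and a vector $q\in\mathbb R^T_{\ge0}$. With probability at least $1-r/W$ over the colors,*
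$$
\max_{c\in[r]}\sum_tq_t\mathbf 1[\sigma_t=c]\ \le\ \max_{\theta\in\Theta}\sum_tq_tu_t(\theta).
$$

*Proof.* The case $q=0$ is trivial, so assume $\sum_tq_t=1$. Write $q(w)=\sum_{t\in w}q_t$, with weight zero on unplayed leaves.

Let $H$ consist of the root and all internal nodes with $q(w)>\tau$. This set is closed under taking ancestors and has at most $d/\tau$ non-root nodes. The children of nodes of $H$ that are not themselves in $H$ form a cut $\Pi$. It has at most $D_0+Dd/\tau\le L$ blocks. The type with cut $\Pi$ and all guesses correct has value
$$
\gamma+\sum_{w\in\Pi}q(w)\,a_{|w|-1}.
$$

Fix $c$ and condition on the colors of $H$. The variables $X_w=\sum_{t\in w}q_t\mathbf 1[\sigma_t=c]$, for $w\in\Pi$, are then independent. By (5.1), applied to the parent of $w$, the mean of $X_w$ is at most $q(w)a_{|w|-1}$.

If $w$ is a leaf, then $X_w$ is constant, because leaves copy their parents. Otherwise $0\le X_w\le q(w)\le\tau$. The squared ranges thus sum to at most $\tau$. By Hoeffding's inequality, $\sum_wX_w$ exceeds its mean by more than $\gamma$ with probability at most $e^{-2\gamma^2/\tau}=1/W$. A union bound over $c$ completes the proof. ∎

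**Lemma 5.3** (The runs agree). *With probability at least $1-3\gamma/10$, the algorithm plays the same strategies in the game $A$ as in the null run.*

*Proof.* Consider a call $(y,\xi)$ made before round $t$ in the null run. Put $q_s=y_{j_s}$ for $s<t$, and $q_s=0$ otherwise. Let $\theta^*$ maximize $\sum_sq_su_s(\theta)$, with ties broken by a fixed rule.

*Scan* the rows in decreasing order of $\xi_i$, breaking ties by increasing index. Stop at the first row of type $\theta^*$, or when no rows remain. No later row can be the oracle's answer. So the answer is determined by the types of the scanned rows.

Condition on the labels, the columns and the algorithm's coins, and reveal each row's type when the row is first scanned. Each newly revealed type is uniform. Hence a call scans at most $|\Theta|$ new rows in expectation, and the set $U$ of rows ever scanned has $\mathbb E|U|\le Q|\Theta|$.

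We exclude three events, all defined through the null run.

1. *Some $p_c$ lies in $U$.* By independence and (5.3), this has probability at most $rQ/\sqrt N\le rQ/W=\gamma/10$.
2. *The conclusion of Lemma 5.2 fails for some call.* The calls and labels are independent of the colors, so this has probability at most $rQ/W=\gamma/10$.
3. *Some call made before a round $t$ puts weight on one of $j_t,\dots,j_T$.* Given the null run so far, each of these columns is uniform among those not yet announced. So this has probability at most $Q^2T/(N-T)\le W^3/(W^8-W)\le1/W\le\gamma/10$.

Suppose none of these events occurs, and make any call of the null run in the game $A$. Future columns contribute nothing, so every row other than $p_1,\dots,p_r$ has the same score as before. The scan stopped at a row of type $\theta^*$ that precedes every $p_c$. The unperturbed value of that row is at least that of each hidden action. Thus no $p_c$ is returned, and the answer is unchanged. By induction on the calls, the two runs agree. ∎

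### 5.3 The hidden actions are profitable

Let $x_t$ be the strategies of the null run. Let $\omega(i)$ be the last block on which $\theta_i$ is alive, or the root if there is none. Consider the swap function
$$
\phi(i)=p_{\sigma_{\omega(i)}},
$$
which takes at most $r$ values, and put
$$
Z=\sum_{t=1}^T\sum_{i=1}^Nx_t(i)\Big(\mathbf 1[\sigma_t=\sigma_{\omega(i)}]-u_t(\theta_i)\Big).
$$

**Lemma 5.4.** $\mathbb E[Z]\ge(\delta-2\gamma)T$.

*Proof.* Condition on the types, the columns and the algorithm's coins. Fix $t$ and $i$, and let $w$ be the block of $\theta_i$ that contains $t$. Call $(t,i)$ *lucky* if at least one of the following holds:

- $w$ is a leaf and $\theta_i$ guesses its label correctly;
- $\theta_i$ has a next block after $w$ and guesses its label correctly.

Both conditions concern labels of nodes whose first leaf is $t$ or later. The strategy $x_t$ depends only on labels of nodes whose first leaf precedes $t$. So, given $x_t$, the pair is lucky with probability at most $2/B\le\gamma$.

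Now fix the labels as well, and average $\mathbf 1[\sigma_t=\sigma_{\omega(i)}]-u_t(\theta_i)$ over the colors. There are three cases.

- If $\theta_i$ is not alive on $w$, the average is at least $1/r\ge\delta$, by (5.2).
- If $\theta_i$ is alive on $w$ and the pair is not lucky, then $w=\omega(i)$ and $|w|\le d$. By (5.1), the average is $a_{|w|}-a_{|w|-1}-\gamma=\delta-\gamma$.
- Otherwise the pair is lucky, and the average is at least $1/r-1-\gamma\ge\delta-\gamma-1$.

In every case the average is at least $\delta-\gamma-\mathbf 1[(t,i)\text{ is lucky}]$. Multiply by $x_t(i)$, sum over $t$ and $i$, and take expectations. ∎

*Proof of Theorem 4.1(2).* Let $Z'=Z-\sum_t\sum_cx_t(p_c)$. When the two runs agree, the regret against $\phi$ in the game $A$ is at least $Z'$. Indeed, replacing a decoy by a hidden action raises the payoff of that row by at most one per round.

The rows $p_c$ are independent of the null run, so
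$$
\mathbb E[Z']=\mathbb E[Z]-\frac{rT}N\ge\Big(\delta-2\gamma-\frac\gamma{10}\Big)T.
$$
We always have $Z'\le T$ and $\mathrm{Reg}_r\ge-2T$. Lemma 5.3 therefore gives
$$
\mathbb E[\mathrm{Reg}_r]\ge\mathbb E[Z']-3T\cdot\frac{3\gamma}{10}\ge(\delta-3\gamma)T.
$$
Dividing all payoffs by $1+\gamma$ puts them in $[0,1]$ and leaves expected regret at least $(\delta-4\gamma)T=(\delta-\eta)T$. By averaging, some fixed matrix and column sequence force this much expected regret. ∎

**Remark 5.5.** In every nonzero column of the rescaled game, one hidden action earns $1/(1+\gamma)\ge1-\eta$. So the lower bound survives the promise that a set of $r$ actions contains an $\eta$-best reply to every pure action of the opponent.

## 6 Discussion

Buzaglo et al. list dominance as a limitation of their model and suggest structures that depend on the opponent's action. Our results show that such a relaxation must keep more than the small range of the deviations. A small range suffices for learning in few rounds. With polynomially many oracle calls, however, two target actions already force regret of the order that known algorithms achieve against all swap functions.

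**Limitations.** The lower bound requires $\Lambda\ge K$, so at accuracy $\varepsilon$ it covers budgets up to $N^{\mathrm{poly}(\varepsilon)}$. We do not know whether $N^{0.99}$ calls allow $\mathrm{poly}(\ln N,1/\varepsilon)$ rounds. Theorem 4.1 also leaves open the transitions at which $T$ is comparable to $\Lambda^d\ln N$. The proof uses that calls place nonnegative weights on columns, as best responses do. Finally, it concerns learning against an arbitrary opponent, and does not rule out faster methods for computing the corresponding equilibria in self-play.

## A Deferred Analysis

*Proof of Fact 5.1.* Since $\eta<\delta\le1/(d+1)$, we have $\eta<1/2$ and $r\le d+1<1/\eta$. Thus $W\le40Q/\eta^2$. With absolute constants,
$$
\ln(4B)=O(\ln(1/\eta)),\qquad\ln W=O(\ln(1/\eta)\ln Q).
$$
It follows that
$$
\frac{\tau L}{2d}=\Omega\Big(\frac{\eta^3\Lambda}{\ln^2(1/\eta)}\Big)\ge\frac{2\Lambda}K\ge2,\qquad\frac L2=\Omega\Big(\frac{\ln N}{\ln(1/\eta)}\Big)\ge\frac{2\ln N}K,
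$$
once $c_0$ is large enough. As $\tau\le1$, we get $D_0\ge D\ge2$. Rounding down loses at most a factor of two, so
$$
D_0D^d\ge K^{-d-1}\Lambda^d\ln N\ge T.
$$
Finally, $D\ge2$ gives $\tau\ln N\ge8$. Hence $\ln W=2\gamma^2/\tau\le\frac18\ln N$. ∎

*Proof of Corollary 4.2.* (a) Here $\Lambda=(\ln N)^{1-\alpha+o(1)}$. The integer $d=\lceil\frac{\beta-1}{1-\alpha}\rceil$ satisfies
$$
1+(d-1)(1-\alpha)<\beta<1+d(1-\alpha).
$$
So for each fixed $\eta$, both parts of Theorem 4.1 apply once $N$ is large.

(b) Put $h=\ln T/\ln\Lambda$. Since $\Lambda\le\ln N$, we have $h\to\infty$. Take $\eta=h^{-2}$. Then $\ln K=O(\ln\ln T)=o(\ln\Lambda)$. For any fixed $\zeta\in(0,1)$ and large $N$, part 1 of the theorem applies with $d=\lfloor(1-\zeta)h\rfloor$, and part 2 applies with $d=\lceil(1+\zeta)h\rceil$. In both cases $V(r,d)=(1-1/r)/d$ and $\eta=o(1/h)$. Now let $\zeta\to0$.

(c) Suppose a solution for $r=2$ has $T,Q\le(\ln N/\varepsilon)^a$ for some integer $a\ge1$. Enlarge $Q$ to this bound, and take $d=a$ and $\eta=\varepsilon=1/(6a)$. As $N\to\infty$, we have $\Lambda^d\ln N=(\ln N)^{a+1-o(1)}$, so part 2 applies. It gives average regret at least $1/(2a)-\eta=2\varepsilon$, a contradiction. ∎
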